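\documentclass[sigconf,nonacm]{acmart}

\usepackage{mathrsfs}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Inv}{\mathcal{S}^{*}}
\newcommand{\Borel}{\mathscr{B}(\mathbb{R}^{d})}
\newcommand{\dist}{\mathtt{d}}

\begin{document}

\title{Congenial Differential Privacy via an Exchange of Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A private data release can be made to respect mandated invariants by conditioning on them. Gong and Meng showed that doing so at most doubles the privacy loss. The existing argument estimates the numerator and the normalizing constant of a conditional probability separately, each by group privacy. We give a proof, directly from the definition of differential privacy, that makes a single estimate. Two databases are placed side by side and then exchanged. The normalizing constant is unaffected by the exchange, and the factor two arises from counting the records that change. The same argument recovers the refined constant of Gong and Meng, and extends to invariants of probability zero. Since the existing proof is already short, the simplification is modest. We also show that neither the factor two nor the number of neighbor comparisons used to obtain it can be reduced.
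\end{abstract}

\maketitle

\section{Privacy after conditioning}\label{sec:intro}

\subsection{A crooked yet usable balance}

Statistical agencies often owe the public two things at once. They must protect their respondents, which calls for randomness, and they must report certain totals exactly, which forbids it. The congenial mechanism of Gong and Meng \cite{gong2020congenial} meets both obligations by conditioning a differentially private release on its agreement with those totals. Conditioning, however, divides by the probability of agreement. That probability depends on the confidential data, and is seldom available in closed form.

A merchant whose balance has arms of unknown lengths is in a similar position. She could investigate how unequal the arms may be. Or she could weigh a second time with the pans exchanged and multiply the two readings, whereupon the lengths drop out. This note treats the unknown normalizing constant in the second way.

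\subsection{Quotients and exchanges}\label{sec:earlier}

The main result of Gong and Meng \cite[Theorem 2.1]{gong2020congenial} is that conditioning multiplies the privacy loss by $1+\gamma$, for some $\gamma\in[-1,1]$. Their proof splits a ratio of conditional probabilities into a ratio of numerators and a ratio of normalizing constants. Each is bounded by \emph{group privacy} \cite[Theorem 2.2]{dwork2014algorithmic}, the lemma that carries differential privacy from neighboring databases to distant ones. We call this the \emph{quotient argument}, and it is the simplest earlier proof that we know.

Separate bounds on a numerator and a normalizing constant already appear in the analysis of the exponential mechanism by McSherry and Talwar \cite{mcsherry2007mechanism}. Liu and Talwar \cite[Theorem 3.1]{liu2019private} obtain the factor two for rerunning a private algorithm until its output clears a threshold, which is a form of conditioning. Later work has identified settings in which the normalizing constant is free of the data, so that conditioning costs nothing. These include additive noise under linear equalities, whether real-valued \cite[Lemma 3.3]{liu2023two} or integer-valued \cite{dharangutte2022integer}.

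Our observation is that the general case can also be given a common normalizing constant, by working with a pair of databases. The device is borrowed from Monte Carlo computation, where the exchange algorithm of Murray, Ghahramani and MacKay \cite{murray2006mcmc} swaps two parameter values between two datasets so that intractable constants cancel. We have not seen it used to prove the present theorem. Section~\ref{sec:short} spells out what it saves and what it does not. None of the results cited in this note is used in its proofs.

\subsection{The privacy hypothesis}

Let $\X$ be a space of databases. Two databases are \emph{neighbors} if they differ in exactly one record. We write $\dist(x,x')=k$ if the shortest chain of neighbors in $\X$ from $x$ to $x'$ has $k$ steps. On a product space, this is the number of records in which $x$ and $x'$ differ.

For a mechanism $M$ with values in $\mathbb{R}^{d}$, write $P_{u}$ for the law of $M(u)$, so that $P_u(A)=P(M(u)\in A)$.

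\begin{definition}[Differential privacy \cite{dwork2006calibrating}]
The mechanism $M$ is $\epsilon$-differentially private if, for all neighbors $u,v\in\X$ and all $A\in\Borel$,
\begin{equation}\label{eq:dp}
P_{u}(A)\le e^{\epsilon}P_{v}(A).
\end{equation}
\end{definition}

\section{Proving congenial privacy}\label{sec:main}

\subsection{The conditional mechanism}

Let $\X^{*}\subset\X$ consist of the databases that conform to the invariants. For a query $s:\X\to\mathbb{R}^{d}$, the permitted releases form the set $\Inv=s(\X^{*})$. As in \cite{gong2020congenial}, we assume that $\Inv$ is Borel and that $P_{x}(\Inv)>0$ for $x\in\X^{*}$. The congenial mechanism $M^{*}(x)$ has the law of $M(x)$ given $M(x)\in\Inv$, namely
\begin{equation}\label{eq:cond}
P^{*}_{x}(B)=P\left(M^{*}(x)\in B\right)=\frac{P_{x}(B\cap\Inv)}{P_{x}(\Inv)}.
\end{equation}

\subsection{Bounding the loss via an exchange}

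\begin{theorem}[Gong and Meng]\label{thm:main}
Let $M$ be $\epsilon$-differentially private, and let $x,x'\in\X^{*}$ satisfy $\dist(x,x')=k$. There is a $\gamma\in[-1,1]$ such that, for all $B\in\Borel$,
\begin{equation}\label{eq:main}
P^{*}_{x}(B)\le e^{(1+\gamma)k\epsilon}\,P^{*}_{x'}(B).
\end{equation}
The value $\gamma=1$ serves for all pairs at once.
\end{theorem}

\begin{proof}
For $u,v\in\X$, put $F(u,v)=P_{u}(B\cap\Inv)\,P_{v}(\Inv)$. By \eqref{eq:dp}, replacing either argument with a neighbor changes $F$ by a factor of at most $e^{\epsilon}$. Since $2k$ such replacements turn $(x,x')$ into $(x',x)$,
\[
F(x,x')\le e^{2k\epsilon}F(x',x).
\]
Dividing by $P_{x}(\Inv)P_{x'}(\Inv)$ gives \eqref{eq:main} with $\gamma=1$.
\end{proof}

The proof has a direct probabilistic reading. Run $M$ independently on two databases, and keep the outcome only if both releases are permitted. The chance of keeping it is the same for $(x,x')$ as for $(x',x)$. Conditioning therefore costs nothing between these two inputs, and the inputs are $2k$ records apart. The databases met along the way need not conform to the invariants, because $F$ is defined on all of $\X\times\X$.

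Gong and Meng's proof also supplies a refined constant, which we recover by stopping the exchange halfway. After $k$ replacements we have $F(x,x')\le e^{k\epsilon}F(x',x')$, and the same division gives
\begin{equation}\label{eq:half}
P^{*}_{x}(B)\le e^{k\epsilon}\,\frac{P_{x'}(\Inv)}{P_{x}(\Inv)}\,P^{*}_{x'}(B).
\end{equation}
When $k\epsilon>0$, it follows that \eqref{eq:main} holds for every $\gamma\ge\gamma^{*}$, where
\[
\gamma^{*}=\frac{1}{k\epsilon}\,
\sup_{\substack{x,x'\in\X^{*}\\ \dist(x,x')=k}}
\log\frac{P_{x'}(\Inv)}{P_{x}(\Inv)}.
\]
Here $\gamma^{*}\ge0$ because each pair occurs in both orders. Also $\gamma^{*}\le1$, by \eqref{eq:half} with $B=\mathbb{R}^{d}$ and the pair reversed.

\subsection{Invariants of probability zero}

An extension to $P_{x}(\Inv)=0$ is announced without proof in \cite{gong2020congenial}. In that case \eqref{eq:cond} must be replaced by another definition. The two customary choices are to restrict a density to $\Inv$, and to condition on approximations of $\Inv$. Both are covered, because our proof used neither the form of $\Inv$ nor the fact that $P_u$ has total mass one.

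\begin{theorem}\label{thm:null}
Let $M$ be $\epsilon$-differentially private, and suppose that the laws $P^{*}_{x}$, $x\in\X^{*}$, are defined in one of the following ways.
\begin{enumerate}
\item[(a)] Every $P_{u}$, $u\in\X$, has a continuous Lebesgue density $p_{u}$. For a fixed Borel measure $\lambda$, put $Q_{u}(A)=\int_{A\cap\Inv}p_{u}\,d\lambda$. For $x\in\X^*$, we have $0<Q_{x}(\Inv)<\infty$ and $P^{*}_{x}=Q_{x}/Q_{x}(\Inv)$.
\item[(b)] For fixed Borel sets $\mathcal{S}_{1},\mathcal{S}_{2},\ldots$ with $P_{x}(\mathcal{S}_{j})>0$, the law $P^{*}_{x}$ is the weak limit of $P_{x}(\cdot\mid\mathcal{S}_{j})$.
\end{enumerate}
Then \eqref{eq:main} holds with $\gamma=1$ for all $x,x'\in\X^*$ with $\dist(x,x')=k$.
\end{theorem}

\begin{proof}
(a) For neighbors $u,v$, apply \eqref{eq:dp} to balls shrinking to a point $y$. Continuity gives $p_{u}(y)\le e^{\epsilon}p_{v}(y)$ for every $y$. Hence the measures $Q_{u}$ satisfy \eqref{eq:dp}, and in particular are finite along any chain from $x$. The proof of Theorem~\ref{thm:main} applies with $Q$ in place of $P$.

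(b) The proof of Theorem~\ref{thm:main} applies to each $\mathcal{S}_{j}$. In the limit, $\int f\,dP^{*}_{x}\le e^{2k\epsilon}\int f\,dP^{*}_{x'}$ for all bounded continuous $f\ge0$. Letting $f$ decrease to the indicator of a closed set proves the claim for closed $B$. Inner regularity extends it to Borel $B$.
\end{proof}

Case (a) includes the Laplace mechanism under linear equality constraints, with $\lambda$ the Lebesgue measure on the affine subspace that they define.

\section{Binary records at the full price}\label{sec:example}

From here on, $\epsilon>0$ and $k\ge1$. It is known that conditioning Laplace noise on an interval can raise the privacy loss \cite{holohan2018bounded}, and that a factor of two is unavoidable in private selection \cite{liu2019private}. The following example confirms that the exchange gives the best universal constant in the exact setting of Theorem~\ref{thm:main}.

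\begin{example}[a vertex and a face]\label{ex:sharp}
Let $\X=\{0,1\}^{k+m}$ and $s(x)=x$, and write $a=e^{-\epsilon}$. Let $M$ be the Double Geometric mechanism, for which $P_{x}(\{y\})=c\,a^{\|y-x\|_{1}}$ on $\mathbb{Z}^{k+m}$, with $c$ free of $x$. It satisfies \eqref{eq:dp} by the triangle inequality. Take
\[
\X^{*}=\Inv=\{0\}\cup\{y\in\X: y_{1}=\cdots=y_{k}=1\}.
\]
Let $x=0$, and let $x'$ consist of $k$ ones followed by $m$ zeros. With $N=(1+a)^{m}$, summing over the last $m$ coordinates gives
\[
P^{*}_{x}(\{0\})=\frac{1}{1+a^{k}N},\qquad
P^{*}_{x'}(\{0\})=\frac{a^{k}}{a^{k}+N}.
\]
As $m\to\infty$, their ratio tends to $a^{-2k}=e^{2k\epsilon}$. Thus, whatever $k$ and $\epsilon$ may be, no $\gamma<1$ serves for all instances.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{The two directions of $\gamma$}

The full price cannot be charged in both directions. Let $\gamma(x,x')$ be the least $\gamma$ for which \eqref{eq:main} holds for all $B$, for the ordered pair $(x,x')$.

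\begin{corollary}\label{cor:both}
In the setting of Theorem~\ref{thm:main},
\[
\gamma(x,x')+\gamma(x',x)\le0.
\]
\end{corollary}

\begin{proof}
For any Borel set $C$, replace the second factor of $F$ with $P_{v}(C\cap\Inv)$. The exchange then gives
\begin{equation}\label{eq:cross}
P^{*}_{x}(B)\,P^{*}_{x'}(C)\le e^{2k\epsilon}\,P^{*}_{x'}(B)\,P^{*}_{x}(C).
\end{equation}
By Theorem~\ref{thm:main}, the two laws have the same null sets. Divide by $P^{*}_{x'}(B)P^{*}_{x}(C)$, take suprema over non-null $B$ and $C$, and take logarithms. This yields $(1+\gamma(x,x'))+(1+\gamma(x',x))\le2$.
\end{proof}

Corollary~\ref{cor:both} accounts for the symmetry of the interval $[-1,1]$. The lower end is forced by $B=\mathbb{R}^{d}$, and the upper end is the lower end for the reversed pair. Inequalities of the form \eqref{eq:cross} are not new. They describe the density ratio classes of robust Bayesian analysis \cite{derobertis1981bayesian}, whose stability under updating was studied by Wasserman \cite{wasserman1992invariance}. Bailie and Gong \cite{bailie2023differential} connect that literature to differential privacy, and Durfee and Rogers \cite{durfee2019practical} study the pointwise version of \eqref{eq:cross} under the name \emph{bounded range}.

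\subsection{What is saved and what must remain}\label{sec:short}

In its leanest form, the quotient argument first proves group privacy by walking along a chain of neighbors. It then applies that lemma to bound a numerator from above, applies it again to bound a normalizing constant from below, and combines the two bounds. In the exchange argument, the walk is the whole proof. There is no intermediate lemma and no separate estimate of the normalizing constant. The only division is of both sides by the same positive number, so null events need no separate treatment.

The saving lies in the structure of the argument, and not in how much of the hypothesis it consumes. Once unrolled, both proofs multiply the same $2k$ instances of \eqref{eq:dp}. By that count we have not improved on the earlier proof, and the next result, proved in Appendix~\ref{app:minimal}, shows that no improvement is available.

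\begin{theorem}\label{thm:minimal}
Let $x,x'\in\X^*$ with $\dist(x,x')=k$, and let $B$ be a Borel set such that $B\cap\Inv$, $\Inv\setminus B$ and $\mathbb{R}^{d}\setminus\Inv$ are nonempty. Let $E$ be a set of fewer than $2k$ ordered pairs of neighbors. For every $K>0$, there are laws $P_{u}$, $u\in\X$, with $P_{u}(\Inv)>0$, that satisfy \eqref{eq:dp} for all $(u,v)\in E$ and all Borel $A$, and yet have $P^{*}_{x}(B)>K\,P^{*}_{x'}(B)$.
\end{theorem}

In other words, a list of fewer than $2k$ neighbor comparisons, chosen independently of the mechanism, yields no finite bound at all.

\subsection{Future directions}

The exchange ignores the geometry of $\Inv$, and Example~\ref{ex:sharp} relies on a lopsided invariant set. For the margins and nonnegativity constraints of a given contingency table, how far below one is the best $\gamma$? And when the conditional law is only approximated by a Markov chain, can a pair of chains be exchanged to certify the privacy of a finite run?

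\appendix

\section{The need for a round trip}\label{app:minimal}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
Draw an arrow $u\to v$ for each $(u,v)\in E$. Along an arrow, the distance from $x$ changes by at most one. A directed path from $x$ to $x'$ therefore contains, for each $j=0,\ldots,k-1$, an arrow from distance $j$ to distance $j+1$. A directed path from $x'$ to $x$ likewise contains an arrow from distance $j+1$ to distance $j$. These $2k$ arrows are distinct, so at least one of the two paths does not exist.

Choose $z\in\{x,x'\}$ from which the other database cannot be reached. Let $R$ be the set of databases reachable from $z$, including $z$ itself. Write $a=e^{-\epsilon}$, and let $\delta_w$ denote the point mass at $w$. For a law $Q$ and a point $w$ to be chosen, set
\[
P_{u}=\begin{cases}
aQ+(1-a)\delta_{w} & \text{if } u\in R,\\
Q & \text{if } u\notin R.
\end{cases}
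\]
No arrow leaves $R$. An arrow entering $R$ satisfies \eqref{eq:dp}, since $Q\le e^{\epsilon}\left(aQ+(1-a)\delta_{w}\right)$. Every other arrow joins two equal laws. Hence \eqref{eq:dp} holds on all of $E$.

Pick $b\in B\cap\Inv$, $t\in\Inv\setminus B$ and $o\notin\Inv$. If $z=x$, take $Q=\delta_{t}$ and $w=b$. Then
\[
P^{*}_{x}(B)=1-a>0,\qquad P^{*}_{x'}(B)=0.
\]
If $z=x'$, take $Q=\eta\delta_{b}+(1-\eta)\delta_{o}$ with $0<\eta<1$, and $w=t$. Then
\[
P^{*}_{x}(B)=1,\qquad P^{*}_{x'}(B)=\frac{a\eta}{a\eta+1-a},
\]
and the latter is below $1/K$ for small $\eta$. In both cases, $P_{u}(\Inv)>0$ for every $u$, and $P^{*}_{x}(B)>K\,P^{*}_{x'}(B)$.
\end{proof}

\end{document}
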